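# Minimizing the ℓ₂ Norm of Flow Time with an Unreliable Estimate of the Number of Jobs, or None

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online preemptive scheduling on one machine, without extra speed, to minimize the $\ell_2$ norm of flow time. Job sizes and release times are integers, and each size is revealed at release. Kuo obtained a competitive ratio of $O(n^{1/3})$, assuming a constant-factor estimate of the number $n$ of jobs. Without an estimate, the best known ratio was $O(n^{1/2})$.

We give a deterministic $O(n^{1/4})$-competitive algorithm that needs no estimate. This is optimal: without an estimate, every randomized algorithm has ratio $\Omega(n^{1/4})$ for infinitely many $n$. We also determine how much an unreliable estimate helps. For $\gamma\le 1/4$, an algorithm can be $O(n^\gamma)$-competitive when the estimate is correct and $O(n^\rho)$-competitive for every estimate if and only if $\gamma\ge 1/6$ and $\rho\ge(1-3\gamma)/(2-4\gamma)$.

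## 1 Introduction

A job $J_i$ that is released at time $r_i$ and completed at time $c_i(\mathcal S)$ by a schedule $\mathcal S$ has flow time $f_i(\mathcal S)=c_i(\mathcal S)-r_i$. Shortest Remaining Processing Time (SRPT) is optimal for the sum of the flow times, and First-Come-First-Served (FCFS) is optimal for their maximum. The $\ell_2$ norm $(\sum_i f_i(\mathcal S)^2)^{1/2}$ is sensitive to both quantities. For this norm, both algorithms are $\Theta(n^{1/2})$-competitive [4].

**Example 1.** A job of size 1 is followed, for $T\ge 1$ time units, by a stream of jobs of size $1/k$ that fully loads the machine. If the first job is postponed, the sum of squared flow times is $\Theta(T^2)$. Under FCFS it is $\Theta(kT)$. A long stream therefore forces a competitive algorithm to serve the first job.

**Example 2.** Once that job has been served, the backlog consists of about $k$ jobs. If a stream of much smaller jobs begins, the algorithm must postpone all of them or delay the new stream. An offline schedule could have postponed just one job.

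Whether to serve a starving job thus depends on how many jobs are still to come. Kuo [4] supplies the algorithm with an estimate $\tilde n$ of $n$. His combination of SRPT and FCFS has competitive ratio
$$O\big(\tilde n^{1/3}+n^{1/2}/\tilde n^{1/6}\big).$$

Our algorithm, $AGE$, mitigates starvation gradually. Each job has a key, initially its size, and the job with the smallest key runs. A key decays at a relative rate inversely proportional to the work in the queue up to and including its job. The decay slows as more jobs are released.

### 1.1 Our Results

All results concern the $\ell_2$ norm in the model of [4], recalled in Section 2. Lower bounds hold against an oblivious adversary.

**Theorem 1.** *The deterministic algorithm $AGE$ uses no information about $n$ and is $O(n^{1/4})$-competitive. There is an absolute constant $c>0$ such that every randomized online algorithm with no information about $n$ has competitive ratio greater than $cn^{1/4}$ for infinitely many $n$.*

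An algorithm that receives an estimate $\tilde n$ **achieves** $(\gamma,\rho)$ if, for some constant $C$, its ratio is at most $Cn^\gamma$ when $\tilde n=n$, and at most $Cn^\rho$ for all positive integers $n$ and $\tilde n$. Define
$$\rho^*(\gamma)=\frac{1-3\gamma}{2-4\gamma}\quad\text{for }\tfrac16\le\gamma\le\tfrac14,\qquad \rho^*(\gamma)=\tfrac14\quad\text{for }\gamma>\tfrac14 .$$

**Theorem 2.** *If $\gamma\ge1/6$ and $\rho\ge\rho^*(\gamma)$, then a deterministic online algorithm achieves $(\gamma,\rho)$. No randomized online algorithm achieves any other pair.*

For instance, $(1/5,1/3)$ is achievable. One algorithm attains Kuo's $O(n^{1/3})$ however wrong the estimate is, and $O(n^{1/5})$ when it is right. Another choice of parameters gives a bound of the same form as Kuo's.

**Proposition 1.** *Given $\tilde n\ge2$, a deterministic online algorithm has competitive ratio $O\big(\tilde n^{1/6}(\ln\tilde n)^{-1/3}(1+\sqrt{n/\tilde n})\big)$ whenever $n\le\tilde n^2$.*

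### 1.2 Related Work

Bansal and Pruhs [1] showed that SRPT is constant-competitive for $\ell_p$ norms with any fixed amount of extra speed. Without extra speed, their construction gives a lower bound of $\Omega(n^{1/10})$ for the $\ell_2$ norm. Examples 1 and 2 follow that construction, and our lower bounds extend it to many streams.

The closest work is Kuo's [4]. From it we take the plan of dividing each job's lifetime into parts that are bounded separately. We also use his observation that the backlog, summed over time, is at most the optimal sum of squared flow times.

Aging is a classical remedy for starvation. At a constant decay rate, our keys would order jobs roughly by release time plus a multiple of the logarithm of the size. The Boost policy of Yu and Scully [7], designed for stochastic queues, treats small jobs in this way. Our rate varies with the position in the queue.

Geng et al. [3] study the effect of knowing $n$ on non-preemptive total flow time. The two guarantees in Theorem 2 are called consistency and robustness in the literature on predictions [5, 6]. Offline, the problem has constant-factor approximation algorithms; see [2].

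## 2 Definitions and the Algorithm

Jobs $J_1,\dots,J_n$ are indexed in order of release. Job $J_i$ has an integer release time $r_i\ge0$ and an integer size $p_i\ge1$, revealed at time $r_i$. There is one unit-speed machine, and preemption is allowed. Slot $[t]$ runs from time $t$ to time $t+1$. A job is **active** at time $t$ if it is released and not completed by then. Let $n(t)$ be the number of jobs with $r_i\le t$.

Write $F(\mathcal S)=\sum_i f_i(\mathcal S)^2$. Fix an optimal schedule $\mathcal{OPT}$. As in [4], we may assume that it changes jobs only at integer times. Put
$$f_i^*=f_i(\mathcal{OPT}),\qquad \Lambda=\sqrt{F(\mathcal{OPT})}.$$
An algorithm is $R$-competitive on a class of instances if its schedule satisfies $\mathbb E\sqrt{F(\mathcal S)}\le R\Lambda$ on each of them.

Let $O_t$ be the index set of the jobs active at time $t$ under $\mathcal{OPT}$, and let $\Phi(t)=\sum_{i\in O_t}f_i^*$. Then
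$$p_i\le f_i^*\le\Lambda,\qquad n\le\Lambda^2,\qquad \sum_t\Phi(t)=\Lambda^2. \tag{1}$$
A work-conserving schedule never has more remaining work than $\mathcal{OPT}$. Its remaining work at time $t$ is therefore at most $\max_{i\in O_t}f_i^*\le\min\{\Phi(t),\Lambda\}$.

### 2.1 The Algorithm

The algorithm keeps its active jobs in a queue. At time $t$, job $J_j$ has remaining size $q_j(t)$ and a **key** $s_j(t)$. Its **position** $x_j(t)$ is the total remaining size of the jobs up to and including $J_j$, after the insertions at time $t$.

> **Algorithm 1.** At each time $t=0,1,2,\dots$:
> 1. Insert the new jobs one at a time. Job $J_i$ gets key $p_i$ and goes directly behind the last job with key at most $p_i$, or to the head if there is none.
> 2. Compute the **patience** $A_j(t)$ of every active job.
> 3. Execute the head job in slot $[t]$, and remove it if it completes.
> 4. For every job active at time $t$, set
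> $$s_j(t+1)=\min\{q_j(t+1),\ (1-1/A_j(t))\,s_j(t)\}.$$

Let $\lambda(t)$ be the least power of two that is at least $\max\{4,\sqrt{n(t)}\}$. The **basic rule** is
$$A_j(t)=\lambda(t)\,x_j(t).$$
Under this rule we also write $y_j(t)=x_j(t)$. Algorithm $AGE$ always uses the basic rule. Since $\lambda(r_l)\ge\sqrt l$,
$$\sum_{l:\,r_l\le t}\frac1{\lambda(r_l)}\le2\sqrt{n(t)}\le2\lambda(t). \tag{2}$$

A **pair** $(j,t)$ consists of a job and a time at which it is active under the algorithm. The **cost** of a set $E$ of pairs is
$$F(E)=\sum_j|\{t:(j,t)\in E\}|^2 .$$
The cost of the set of all pairs is the algorithm's sum of squared flow times. By the triangle inequality, $\sqrt{F(\cdot)}$ is subadditive. If the times of $E$ lie in a **window** $[u,u+\Lambda)$, then
$$F(E)\le2\Lambda|E|. \tag{3}$$
For a fixed pair, we abbreviate its values to $x,y,s$.

### 2.2 The Algorithm with an Estimate

The estimate is used to choose parameters with
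$$0<\varepsilon\le\tfrac14,\qquad 4\le\eta\le\theta/2,\qquad \theta^2\le N\le\theta^{10}.$$
Put $N_0=\theta^{2-4\varepsilon}$ and $\kappa=N/\eta$. A time $t$ is **early** if $n(t)\le N_0$, **trusting** if $N_0<n(t)\le N$, and **late** if $n(t)>N$. For $AGE$ without parameters, we set $N_0=\infty$ and call every time early.

Algorithm $AGE(\varepsilon,\theta,\eta,N)$ uses the basic rule at early and late times. At trusting times it uses
$$A_j(t)=\max\{\theta y_j(t),\ \eta x_j(t)\},\qquad y_j(t)=x_j(t)-\delta(t)\ln\frac{\hat\Lambda(t)}{s_j(t)}.$$
A pair at a trusting time is **far** if $\theta y\ge\eta x$, and **near** otherwise. If $E_t$ is the set of far pairs before time $t$, then
$$\hat\Lambda(t)=\max\Big\{\max_{i:\,r_i\le t}p_i,\ \sqrt{F(E_t)/\theta}\Big\},\qquad \delta(t)=\frac{4\hat\Lambda(t)}{\varepsilon^2\theta\ln^2\theta}.$$
Both quantities are nondecreasing and can be computed online. The subtracted term creates a zone of fast decay at the front of the queue, which is longer for smaller keys.

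Under either rule, $0<s_j\le q_j\le x_j$, $y_j\le x_j$ and $A_j\ge4x_j$. Appendix A proves the following further properties.

**Lemma 1.** *At every time $t$ the following hold.*

*(a) Keys are nondecreasing along the queue.*

*(b) Every active job has $x_j\le n(t)s_j$.*

*(c) Let $B$ be a set of active jobs whose $y$-values lie in $(Y/2,Y]$, and let $J_j$ be the first of them in the queue. The others have total remaining size at most $Y/2$, and $|B|\le1+y_j/s_j$.*

*(d) Let $B$ be a set of active jobs in which all but the first have total remaining size at most $Y$. Then $\sum_{j\in B}\min\{p_j,Y\}\le3Y$.*

## 3 Choosing the Parameters: Proof of the Upper Bounds

Let $F_{\rm early}$, $F_{\rm trust}$ and $F_{\rm late}$ be the costs of the pairs at the three kinds of times. The algorithm's cost is at most three times their sum. We bound them in Sections 4, 5 and 6. Constants in Theorems 4 and 5 depend only on $\varepsilon$.

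**Theorem 3.** $F_{\rm early}=O\big(\sqrt{\min\{n,N_0\}}\big)\Lambda^2$.

**Theorem 4.** $F_{\rm trust}=O\Big(\theta+\dfrac{\eta\min\{n,N\}}{\theta^2\ln^2\theta}\Big)\Lambda^2$.

**Theorem 5.** $F_{\rm late}=O\Big(\sqrt n+\kappa\ln\big(1+\frac{n}{\kappa\theta}\big)\Big)\Lambda^2$.

Theorem 3 with $N_0=\infty$ gives the upper bound in Theorem 1. It also gives the upper bound in Theorem 2 for $\gamma\ge1/4$.

For $1/6\le\gamma<1/4$, let $b=2\rho^*(\gamma)\in(1/2,3/4]$ and choose
$$\varepsilon=\frac12-\frac1{4b},\qquad\theta=8\tilde n^{2\gamma},\qquad\eta=4\tilde n^{6\gamma-1},\qquad N=64\tilde n .$$
These parameters meet the requirements of Section 2.2, and $N_0=\theta^{1/b}$. Since $\eta N/\theta^2=O(\theta)$, Theorem 4 gives $F_{\rm trust}=O(\theta)\Lambda^2$. If $n\le N$, there are no late times, so the ratio is $O(\sqrt\theta)=O(\tilde n^\gamma)$.

Now let $n$ be arbitrary. Trusting times exist only if $n>N_0$, that is, only if $\theta<n^b$. Moreover, $\kappa=16\tilde n^{2-6\gamma}=\Theta((\kappa\theta)^b)$. The inequality $\ln(1+u)\le u^b/b$ then gives
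$$\kappa\ln\big(1+n/(\kappa\theta)\big)=O(n^b).$$
All three costs are $O(n^b)\Lambda^2$, so the algorithm achieves $(\gamma,\rho^*(\gamma))$.

For Proposition 1, choose $\varepsilon=1/4$, $\eta=4$, $\theta=8(\tilde n/\ln^2\tilde n)^{1/3}$ and $N=\theta^{10}\ge\tilde n^2$. There are no late times, and $\theta^3\ln^2\theta=\Omega(\tilde n)$. The squared ratio is therefore $O(\theta(1+n/\tilde n))$.

## 4 Proof of Theorem 3

Lemmas 2–5 apply to both patience rules and are used again in later sections.

### 4.1 Two Upper Bounds on the Cost

The first bound handles jobs close to the head. Its proof is in Appendix B.

**Lemma 2.** *Let $E$ be a set of pairs with $x_j(t)\le D$ and $n(t)\le m$. Then $|E|\le2mD$. If also $A_j(t)\le\mu D$ throughout $E$, where $\mu\ge1$, then $F(E)\le7\mu mD^2$.*

The second bound charges pairs to jobs that are active under $\mathcal{OPT}$. A pair $(j,t)$ is **covered** if $y>0$ and
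$$\frac ys\le400\sum_{i\in O_t:\ f_i^*\ge y/4}\sqrt{f_i^*/y}.$$

**Lemma 3.** *Let $\mu>0$, and let $E$ be a set of covered pairs with $A_j(t)=\mu y_j(t)$ throughout $E$. Then $F(E)=O(\mu)\Lambda^2$.*

The proof is in Appendix C.

### 4.2 Tracing a Position Back in Time

A large position with a small key must come from an earlier overload, part of which $\mathcal{OPT}$ still carries. The next lemma adapts the usual busy-period argument to changing keys. Its proof is in Appendix D.

**Lemma 4.** *Let $(j,t)$ be a pair with position $x$, and let $0<h\le x/2$. There are a time $t_0\le t$, pairs $(j(u),u)$ for $t_0\le u\le t$ with $j(t)=j$, and a set $L\subseteq O_t$ with the following properties. Write $V(u)$, $z(u)$ and $A(u)$ for the position, key and patience of $(j(u),u)$, and let $\zeta(u)=\min\{z(u),h\}$.*

*(a) $V(u)>x-h$. For $u<t$, we have $\zeta(u)\le e^{2/A(u)}\zeta(u+1)\le2\zeta(u+1)$.*

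*(b) Each $i\in L$ has $r_i\ge t_0$ and $f_i^*>t-r_i+h/2$. Moreover, $\sum_{i\in L}\zeta(r_i)\ge h/2$.*

*(c) Let $i\in L$ and $r_i\le v\le t$. Let $\mu(\cdot)\ge4$ be nondecreasing, with $A(u)\ge\mu(u)V(u)$ on $[r_i,v]$. Then*
$$\frac h{\zeta(v)}\le\Big(\frac{4f_i^*}h\Big)^{1/4}\frac h{\zeta(r_i)}+\sum_{l:\ r_i<r_l\le v}\frac1{\mu(r_l)}. \tag{4}$$

By (b) and (1), every $i\in L$ has $t-r_i<\Lambda$.

Now take $h=x/2$. For $i\in L$, let $v_i$ be the last time in $[r_i,t]$ with $A(v_i)<\Lambda$. If there is no such time, let $v_i=r_i$.

**Lemma 5.** *Let $G\ge0$. Suppose that for each $i\in L$ with $v_i>r_i$, some $\mu$ as in Lemma 4(c) makes the sum in (4) at most $G$ for $v=v_i$. Then $x/s=O(\Phi(t)/x+G)$.*

*Proof.* There are fewer than $\Lambda$ times strictly between $v_i$ and $t$, and each has patience at least $\Lambda$. Lemma 4(a) gives $\zeta(v_i)\le2e^2s$. The sum in (4) is empty if $v_i=r_i$. As $4f_i^*/h\ge1$, in all cases (4) gives
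$$\Big(\frac h{2e^2s}-G\Big)\zeta(r_i)\le4f_i^*.$$
If the bracket is nonpositive, we are done. Otherwise, summing over $L$ and using Lemma 4(b) bounds the bracket by $8\Phi(t)/h$. ∎

### 4.3 The Cost of an Epoch

Let $\tau$ be the first late time, if there is one. Call $t$ **regular** if it is early or if $t\ge\tau+\Lambda$. Divide the early times into maximal intervals on which $\lambda(t)$ is constant, and do the same for the other regular times. These intervals are the **epochs**.

For a pair at a regular time $t$, the basic rule is in force throughout $[r_i,t]$ for each $i\in L$. If $v_i>r_i$, then $\lambda(v_i)h<A(v_i)<\Lambda$. By (2), Lemma 5 applies with $\mu=\lambda$ and $G=2\Lambda/h$. Hence
$$\frac xs=O\Big(\frac{\Phi(t)+\Lambda}x\Big). \tag{5}$$

**Lemma 6.** *The pairs in an epoch with value $\lambda$ have cost $O(\lambda)\Lambda^2$.*

*Proof.* Let the epoch begin at time $t_1$, and put $X=2\Lambda/\lambda$. Throughout the epoch, $n(t)\le\lambda^2$. We divide its pairs into three sets.

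*Case 1: $x\le X$.* By Lemma 2, the cost is at most $7\lambda\cdot\lambda^2X^2=28\lambda\Lambda^2$.

*Case 2: $x>X$ and $t<t_1+\Lambda$.* By Lemma 1(c), $s\le x$ and (5), the number of jobs with position in $(2^kX,2^{k+1}X]$ at time $t$ is $O((\Phi(t)+\Lambda)/(2^kX))$. Summing over $k\ge0$ and over the window gives $O(\Lambda^2/X)=O(\lambda\Lambda)$ pairs, by (1). Now apply (3).

*Case 3: $x>X$ and $t\ge t_1+\Lambda$.* Apply Lemma 4 with $h=x/2$. For $i\in L$, the interval $[r_i,t]$ lies in the epoch, so $A(u)>\lambda h>\Lambda$ on it. Thus $\zeta(r_i)\le e^2s$, and Lemma 4(b) gives $x/s\le4e^2|L|$. Each $i\in L$ has $f_i^*\ge x/4$, so the pair is covered. Now apply Lemma 3. ∎

The early epochs have distinct powers of two as their values, all of which are $O(\sqrt{\min\{n,N_0\}})$. By Lemma 6, the square roots of their costs are bounded by a geometric series. Subadditivity of $\sqrt{F(\cdot)}$ proves Theorem 3.

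## 5 Proof of Theorem 4

Assume that trusting times exist, and let $\sigma$ be the first one.

### 5.1 Far Pairs

**Lemma 7.** *Let $(j,t)$ be a far pair with $\hat\Lambda(t)\ge\Lambda$. Either it is covered, or both $t<\sigma+\Lambda$ and $y/s\le16\theta^{1-\varepsilon}$.*

*Proof.* Suppose that the second alternative fails. Apply Lemma 4 with $h=y/2$. Write $\delta=\delta(t)$ and
$$w(u)=\max\{0,\ln(\zeta(u)/s)\}.$$
Then $w(t)=0$. If $u\in[t_0,t]$ is trusting and $w(u)>0$, monotonicity of $\delta(\cdot)$ and $\hat\Lambda(\cdot)$ gives
$$y_{j(u)}(u)\ge x-h-\delta\ln\frac{\hat\Lambda(t)}{z(u)}=h+\delta\ln\frac{z(u)}s\ge h+\delta w(u).$$
So $A(u)\ge\theta\psi'(w(u))$, where $\psi(w)=hw+\delta w^2/2$. For $u<t$, Lemma 4(a) gives $w(u)-w(u+1)\le2/A(u)$. By convexity,
$$\psi(w(u))-\psi(w(u+1))\le2/\theta .$$
This inequality also holds when $w(u)=0$.

Fix $i\in L$ and let $w_i=w(\max\{r_i,\sigma\})$. Summing over time yields
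$$hw_i+\delta w_i^2/2\le2f_i^*/\theta .$$
Since $f_i^*\le\hat\Lambda(t)$, the quadratic term gives $w_i\le\varepsilon\ln\theta$. If $f_i^*\le\theta h$, the linear term gives $w_i\le2$. Otherwise $\theta^\varepsilon\le(f_i^*/h)^{1/4}$. Therefore
$$e^{w_i}\le\min\big\{\theta^\varepsilon,\ e^2(4f_i^*/h)^{1/4}\big\}. \tag{6}$$

If $r_i\ge\sigma$, then $\zeta(r_i)\le se^{w_i}$.

If $r_i<\sigma$, then $t<\sigma+\Lambda$, so our assumption gives $h/s>8\theta^{1-\varepsilon}$. Also $\zeta(\sigma-1)\le2se^{w_i}$. Apply (4) with $v=\sigma-1$ and $\mu=\lambda$. By (2),
$$\frac h{2se^{w_i}}\le\Big(\frac{4f_i^*}h\Big)^{1/4}\frac h{\zeta(r_i)}+2\theta^{1-2\varepsilon}.$$
By (6), the last term is at most half of the left side. Hence $\zeta(r_i)\le4se^{w_i}(4f_i^*/h)^{1/4}$.

In both cases, (6) gives $\zeta(r_i)\le4e^2s\sqrt{8f_i^*/y}\le100s\sqrt{f_i^*/y}$. Summing over $L$ and using Lemma 4(b) shows that the pair is covered. ∎

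We now divide the far pairs into three sets, each of cost $O(\theta)\Lambda^2$.

*Case 1: $\hat\Lambda(t)<\Lambda$.* Let $t_1$ be the last time of such a pair. By the definition of $\hat\Lambda(t_1)$, the far pairs before $t_1$ cost less than $\theta\Lambda^2$. Those at time $t_1$ cost at most $n\le\Lambda^2$.

*Case 2: $\hat\Lambda(t)\ge\Lambda$ and the pair is covered.* Apply Lemma 3 with $\mu=\theta$.

*Case 3: the remaining far pairs.* By Lemma 7, they lie in one window and satisfy $y/s\le16\theta^{1-\varepsilon}$. At most $2\Lambda$ of them have $x\le\Lambda/N$, by Lemma 2. The others have $\Lambda/(N\theta)<y\le\Lambda$, which spans $O(\ln\theta)$ dyadic ranges. By Lemma 1(c), each range contains $O(\theta^{1-\varepsilon})$ of them at any one time. There are thus $O(\Lambda\theta^{1-\varepsilon}\ln\theta)=O(\theta\Lambda)$ pairs, and (3) applies.

The far pairs therefore cost $O(\theta)\Lambda^2$ in total. In particular, $\hat\Lambda(t)=O(\Lambda)$ at all times.

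### 5.2 Near Pairs

Suppose that a pair at a trusting time has $y<x/2$. By Lemma 1(b),
$$x<2\delta(t)\ln\big(N\hat\Lambda(t)/x\big).$$
So either $x\le\hat\Lambda(t)/\theta^2$ or $x\le2\delta(t)\ln(N\theta^2)\le24\delta(t)\ln\theta$. Consequently, there is $D=O(\Lambda/(\theta\ln\theta))$ such that, at trusting times,
$$x>D\ \text{ implies }\ y\ge x/2. \tag{7}$$

A near pair has $y<\eta x/\theta\le x/2$. Its position is therefore at most $D$, and its patience is at most $\eta D$. By Lemma 2, the near pairs cost at most $7\eta\min\{n,N\}D^2$. This proves Theorem 4.

## 6 Proof of Theorem 5

By Lemma 6 and the same geometric summation, the pairs with $t\ge\tau+\Lambda$ cost $O(\sqrt n)\Lambda^2$. It remains to count the pairs in the window $[\tau,\tau+\Lambda)$.

Let $D_1=\max\{D,2\Lambda/\theta\}=O(\Lambda/\theta)$, taking $D=0$ if there are no trusting times. At any time that is not early, a job with position $x>D_1$ has patience at least $\theta x/2>\Lambda$. This follows from (7) at trusting times and from $\lambda(t)\ge\theta$ at late times.

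Consider a pair in the window, with $h=x/2$ and $v_i$ as in Lemma 5. Let $i\in L$ have $v_i>r_i$.

*Case 1: $v_i$ is early.* As in Section 4.3, the choice $\mu=\lambda$ makes the sum in (4) at most $2\Lambda/h$.

*Case 2: $v_i$ is not early.* Since $A(v_i)<\Lambda$, we have $h<V(v_i)\le D_1$, so $x<2D_1$. Take $\mu(u)=\min\{\lambda(u),\eta\}$ for $u<\tau$, and $\mu(u)=\lambda(u)$ for $u\ge\tau$. This function meets the conditions of Lemma 4(c). Jobs released before $\tau$ contribute at most $2\sqrt N+N/\eta\le2\kappa$ to the sum. Other jobs contribute only if $v_i$ is late, and then they contribute at most $2\lambda(v_i)<2\Lambda/h$.

By Lemma 5, the bound (5) holds in the window, with an additional term $O(\kappa)$ when $x<2D_1$.

For $X>0$, count the pairs with $x\le X$ by Lemma 2, and count the others by dyadic ranges as in Lemma 6. The number of pairs in the window is
$$O\Big(nX+\Lambda^2/X+\kappa\Lambda\,\big|\{k\ge0:2^kX<2D_1\}\big|\Big).$$
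Choose $X=\max\{\Lambda/\sqrt n,\ \min\{\kappa\Lambda/n,2D_1\}\}$, and put $a=2D_1n/(\kappa\Lambda)=O(n/(\kappa\theta))$. The first two terms are $O(\Lambda\sqrt n+\kappa\Lambda\min\{1,a\})$. The set in the third term is empty if $a\le1$, and has at most $\lceil\log_2a\rceil$ elements otherwise. The window thus contains $O(\sqrt n+\kappa\ln(1+a))\Lambda$ pairs. Theorem 5 follows from (3).

## 7 Proof of the Lower Bounds

### 7.1 An Inequality for Every Algorithm

Let $T_1,\dots,T_M$ be positive integers, and put
$$S_i=\sum_{l\le i}T_l,\qquad n_i=1+\sum_{l\le i}2^lT_l .$$

**Lemma 8.** *Fix a randomized online algorithm, and fix its estimate if it uses one. Suppose that for each $i$ there is $n_i'\ge n_i$ such that the algorithm is $R_i$-competitive on instances with exactly $n_i'$ jobs. Then*
$$\sum_{i=1}^M\frac{R_i\min\{\sqrt{n_i},S_i\}}{2^{i/2}T_i}+\frac{R_MS_M}{2^{M/2}}\ge\frac1{24}. \tag{8}$$

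*Proof.* Measure time in units of $U$ slots, where $U$ is a multiple of $2^M$ and $U^2\ge\max_in_i'$. All sizes and release times below are then whole numbers of slots.

Phase 0 is one job of size 1, released at time 0. Phase $i\ge1$ releases a job of size $2^{-i}$ at each time $S_{i-1}+l2^{-i}$, for $0\le l<2^iT_i$. Instance $I_i$ consists of phases $0,\dots,i$ and $n_i'-n_i$ padding jobs. Each padding job is one slot long, and they are released in distinct slots after time $S_M+1$.

Padding adds at most 1 to the optimal sum of squares. Under FCFS, every other job of $I_i$ has flow time at most 2. Postponing only the first job costs at most $(S_i+1)^2+S_i$ before padding. The optimal norm of $I_i$ is therefore at most $3\min\{\sqrt{n_i},S_i\}$.

Run the algorithm on all these instances with the same random bits. On $I_M$, let $b_i$ be the remaining work of phase $i$ at time $S_M$. Then $\sum_{i=0}^Mb_i\ge1$.

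The runs on $I_i$ and $I_M$ agree until time $S_i$. On $I_i$, at least $2^{i-1}b_{i-1}$ jobs of phase $i-1$ therefore have flow time at least $T_i$. It follows that
$$\mathbb E\sqrt{b_{i-1}}\le\frac{3R_i\min\{\sqrt{n_i},S_i\}}{2^{(i-1)/2}T_i}.$$
If $b_M<1/2$, then $\sum_{i<M}\sqrt{b_i}\ge1/\sqrt2$. By Markov's inequality, this has probability at most 6 times the sum over $i$ in (8).

If $b_M\ge1/2$, at least $2^M/4$ jobs of phase $M$ remain at time $S_M+1/4$. The norm on $I_M$ is then at least $2^{M/2}/8$. This has probability at most $24R_MS_M/2^{M/2}$. The two probabilities add to 1. ∎

### 7.2 The Lower Bound in Theorem 1

Suppose that the ratio is at most $cn^{1/4}$ for all $n\ge n_0$. Choose $m$ with $2^{m/2}\ge n_0$, and let
$$T_i=2^{\lceil(m+\min\{i,m\})/2\rceil}.$$
Then $n_0\le n_i\le2^{i+1}T_i$, so we may take $R_i=cn_i^{1/4}$.

For $i\le m$, bounding the minimum by $\sqrt{n_i}$ shows that the $i$th term of (8) is
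$$O\big(c(2^i/T_i)^{1/4}\big)=O\big(c\,2^{-(m-i)/8}\big).$$
For $i>m$, we have $T_i=2^m$ and $S_i=O((i-m)2^m)$, so the term is $O(c(i-m)2^{-(i-m)/4})$. The final term of (8) tends to 0 as $M\to\infty$. The left side is thus $O(c)$, with an absolute constant. This contradicts (8) for a sufficiently small $c$.

### 7.3 The Lower Bound in Theorem 2

Suppose that an algorithm achieves $(\gamma,\rho)$. Fixing $\tilde n=1$ and applying Theorem 1 gives $\rho\ge1/4$.

In both constructions below, every $T_i$ is at most a number $T$. Then $S_i\le iT$ and $n_i\le2^{i+1}T$. A term of (8) with $T_i=T$ is at most $R_i\sqrt{2/T}$.

**Step 1: $\gamma\ge1/6$.** Let $R\ge1$ be the ratio when $n=\tilde n$, for a large $\tilde n$. Choose
$$M=\lfloor\log_2(\tilde n/11)\rfloor,\qquad T=\lceil(100RM)^2\rceil,\qquad T_i=\min\{T,\lceil2^{2(M-i)/3}\rceil\}.$$
Then $n_M\le11\cdot2^M\le\tilde n$, so we may take $n_i'=\tilde n$ and $R_i=R$.

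The terms with $T_i=T$ sum to less than $1/48$. Any other $i$th term is at most $RMT\,2^{-M/2}2^{-(M-i)/6}$, and the final term is at most $RMT\,2^{-M/2}$. So (8) gives $R^3M^3=\Omega(2^{M/2})$, that is,
$$R=\Omega(\tilde n^{1/6}/\ln\tilde n). \tag{9}$$

**Step 2: $\rho\ge\rho^*(\gamma)$ for $1/6\le\gamma<1/4$.** Suppose that $\rho<\rho^*(\gamma)$. In particular, $\rho<3/8$. Fix a small $\xi>0$. For a large $\tilde n$, choose
$$T=\lceil\tilde n^{2\gamma+\xi}\rceil,\qquad m=\lfloor(2-6\gamma-3\xi)\log_2\tilde n\rfloor .$$
Let $T_i=\min\{T,\lfloor\tilde n/(2^{i+1}m)\rfloor\}$ for $i\le m$, and $T_i=T$ for $i>m$. These numbers are positive because $2^m\le\tilde n^{1-3\xi}$.

For $i\le m$ we have $n_i\le\tilde n$, so we may take $R_i=O(\tilde n^\gamma)$. If $T_i=T$, the $i$th term is $O(\tilde n^{-\xi/2})$. Otherwise it is
$$O\big(\tilde n^\gamma\cdot mT\cdot m2^{i/2}/\tilde n\big)=O(m^2\tilde n^{-\xi/2}).$$
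The sum of these $m$ terms tends to 0 as $\tilde n\to\infty$.

For $i>m$, take $n_i'=n_i$ and $R_i=O((2^iT)^\rho)$. Uniformly in $M$, these terms sum to
$$O\Big(\sum_{i>m}iT^\rho2^{-(1/2-\rho)i}\Big)=O\big(m\,\tilde n^{(2\gamma+\xi)\rho-(1/2-\rho)(2-6\gamma-3\xi)}\big).$$
At $\xi=0$, the exponent is $\rho(2-4\gamma)-(1-3\gamma)<0$. For small $\xi$, this sum also tends to 0.

Finally, for fixed $\tilde n$, the final term of (8) tends to 0 as $M\to\infty$. Taking first $\tilde n$ and then $M$ large contradicts (8). This completes the proof of Theorem 2.

## 8 Concluding Remark

Without an estimate, the optimal ratio is determined up to a constant factor. With an unreliable estimate, the achievable exponents are determined exactly. When $n$ is known, (9) and Proposition 1 still differ by a factor of $(\ln n)^{2/3}$, and we leave this gap open.

## Appendix A: Proof of Lemma 1

(a) Insertions preserve sorted keys. If the keys are sorted and $J_{j'}$ is behind $J_j$, then
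$$y_{j'}-y_j\ge x_{j'}-x_j>0. \tag{10}$$
The factors $1-1/A_j$ are therefore nondecreasing along the queue. Taking the minimum with $q_j(t+1)$ can affect only the head, whose key it lowers. So the keys remain sorted.

(b) In one slot, a position $x$ is multiplied by $1-1/x$. The key is multiplied by a factor at least as large, or else becomes equal to the new position. Thus $x/s$ does not increase while the job remains active.

Inserting $J_i$ raises the ratio of a job behind it by $p_i/s_j<1$. The ratio of $J_i$ is at most one more than its predecessor's, and is 1 if it has no predecessor. Each release therefore raises the largest ratio by at most 1.

(c) By (10), the jobs other than the first have total remaining size at most $Y/2<y_j$. By (a), each has remaining size at least $s_j$.

(d) Call a job started if it has been executed before time $t$. Suppose that $J_i$ is ahead of a started job $J_l$. The relative order of two jobs never changes, so $J_i$ was released after $J_l$ was last executed. Hence
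$$p_i<s_l(r_i)\le q_l(r_i)=q_l(t).$$
The first job of $B$ and its last started job contribute at most $2Y$ to the sum. Charge every other started job to the remaining size of the next started job in $B$. Charge every other unstarted job to its own remaining size. No job is charged twice and the first job is not charged, so the charges total at most $Y$. ∎

## Appendix B: Proof of Lemma 2

Follow the algorithm until the end of the last slot that occurs in $E$. At most $m$ jobs are inserted. Let $k_j$ count the pairs of $J_j$ in $E$ whose slots have elapsed. For a released job, define
$$P_j=k_j+\min\{x_j,D\},$$
with $x_j=0$ after completion. Executing a slot does not increase $P_j$.

When $J_i$ is inserted, $P_i$ starts at a value at most $D$. Another $P_j$ increases only if $J_i$ goes ahead of $J_j$ and $x_j<D$ just before the insertion. Let $B$ be the set of these jobs. Their total remaining size is at most $D$, and each $P_j$ increases by at most $p_i<s_j\le q_j$. So $\sum_jP_j$ increases by at most $2D$ per release, which gives $|E|\le2mD$.

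Now assume the bound on the patience. For $j\in B$,
$$s_j\le\min\{p_j,D\}\,e^{-k_j/(\mu D)}.$$
For $k_j=0$, this follows from $s_j\le q_j$. Otherwise, the key was at most $\min\{p_j,D\}$ at the job's first pair in $E$, and each such pair multiplied it by at most $1-1/(\mu D)$.

Since $k_j+D\le\mu De^{k_j/(\mu D)}$, the increase of $P_j^2$ is at most
$$2(k_j+D)s_j\le2\mu D\min\{p_j,D\}.$$
By Lemma 1(d), each release raises $\sum_jP_j^2$ by at most $D^2+6\mu D^2$. Hence $F(E)\le7\mu mD^2$. ∎

## Appendix C: Proof of Lemma 3

Give each pair $(j,t)\in E$ the charge
$$\beta_j(t)=s+\frac{y\min\{p_j,y\}}s .$$
We first show that, for every $b>0$, a job has at most $3\mu b$ pairs of charge at most $b$. Its key never increases and ends at 0.

*Case 1: $p_j\le y$.* The key falls by at least $s/(\mu y)\ge p_j/(\mu b)$. It starts at $p_j$, so there are at most $\mu b$ such pairs.

*Case 2: $p_j>y$.* Here $s\le b$ and $y\le\sqrt{bs}$. The square root of the key is at most $\sqrt b$, and it falls by at least $\sqrt s/(2\mu y)\ge1/(2\mu\sqrt b)$. There are at most $2\mu b$ such pairs.

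The $r$th smallest charge of a job is therefore at least $r/(3\mu)$. Summing over $r$ and over the jobs gives
$$F(E)\le6\mu\sum_{(j,t)\in E}\beta_j(t).$$

Fix a time $t$. The keys sum to at most the remaining work, which is at most $\Phi(t)$. For $Y=2^k$ with $k\in\mathbb Z$, consider the pairs of $E$ at time $t$ with $y\in(Y/2,Y]$. They are covered, so each satisfies
$$\frac ys\le400\sum_{i\in O_t:\ f_i^*\ge Y/8}\sqrt{2f_i^*/Y}.$$
By Lemma 1(c) and (d), their values of $\min\{p_j,y\}$ sum to at most $3Y$. The total charge at time $t$ is thus at most
$$\Phi(t)+1200\sum_{i\in O_t}\ \sum_{Y\le8f_i^*}\sqrt{2f_i^*Y}=O(\Phi(t)).$$
The lemma follows from (1). ∎

## Appendix D: Proof of Lemma 4

Start with $j(t)=j$. Given $j(u)$, let $H(u)$ be the set of jobs released at time $u$ that are at or ahead of $J_{j(u)}$. Write $p(\cdot)$ for total size, and put
$$V^-(u)=V(u)-p(H(u)).$$
If $V^-(u)\le x-h$, stop and set $t_0=u$. Otherwise, among the jobs at or ahead of $J_{j(u)}$, let $J_{j(u-1)}$ be the last one in the queue that was released before $u$. Then $V(u-1)=V^-(u)+1$. The construction stops at time 0 at the latest, and
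$$x-h<V(u)\le x+t-u. \tag{11}$$
By Lemma 1(a), each job in $H(u)$ has size at most $z(u)$.

**Proof of (a).** For $u<t$, let $z^-$ be the key of $J_{j(u)}$ at time $u+1$. Then $z^-\le z(u+1)$. By the update rule, either
$$z^-=(1-1/A(u))\,z(u)\qquad\text{or}\qquad z^-=V^-(u+1)>x-h\ge h. \tag{12}$$
The second case occurs when the job is the head and its key is cut to its remaining size. In both cases, $\zeta(u+1)\ge(1-1/A(u))\zeta(u)$. Since $A(u)\ge4$, this proves (a).

**Proof of (b).** Let $H=\bigcup_uH(u)$. By telescoping,
$$p(H)=x-V^-(t_0)+(t-t_0)\ge h+t-t_0 .$$
All jobs of $H$ are released in $[t_0,t]$. Those that $\mathcal{OPT}$ completes by time $t+h/2$ have total size at most $t+h/2-t_0$. Let $L$ index the others. Then $L\subseteq O_t$, $p(L)\ge h/2$, and $f_i^*>t-r_i+h/2$ for each $i\in L$. Finally,
$$\sum_{i\in L}\zeta(r_i)\ge\sum_{i\in L}\min\{p_i,h\}\ge h/2 .$$

**Proof of (c).** For $V\ge x-h$, define
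$$\phi_u(V)=h\Big(\frac V{x-h}\Big)^{1/\mu(u)},\qquad g(u)=\max\Big\{1,\frac{\phi_u(V(u))}{z(u)}\Big\}.$$
On this range, $h\le\phi_u(V)\le V$, $\phi_u'(V)\le1/\mu(u)$ and $\phi_{u+1}(V)\le\phi_u(V)$.

Let $r_i\le u<v$. By Bernoulli's inequality and $A(u)\ge\mu(u)V(u)$,
$$\phi_u(V^-(u+1))=\phi_u(V(u))\Big(1-\frac1{V(u)}\Big)^{1/\mu(u)}\le\phi_u(V(u))\Big(1-\frac1{A(u)}\Big).$$
In the first case of (12), this gives $\phi_u(V^-(u+1))/z^-\le g(u)$. In the second case, the same ratio is at most $1\le g(u)$. The insertions at time $u+1$ give
$$\phi_{u+1}(V(u+1))\le\phi_u(V^-(u+1))+\frac{p(H(u+1))}{\mu(u+1)}.$$
Divide by $z(u+1)$, which is at least $z^-$ and at least every size in $H(u+1)$. We obtain
$$g(u+1)\le g(u)+\frac{|H(u+1)|}{\mu(u+1)}. \tag{13}$$

We have $g(v)\ge h/\zeta(v)$. By (11) and (b),
$$\frac{V(r_i)}{x-h}\le2+\frac{t-r_i}h\le\frac{4f_i^*}h,$$
so $g(r_i)\le(4f_i^*/h)^{1/4}\,h/\zeta(r_i)$. Summing (13) over $r_i\le u<v$ proves (4). ∎
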